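# Approximate Nash Equilibria on Weighted and Directed Graphs via a Single Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colored digraphon mean field games (CDMFGs) describe large populations that interact along weighted and directed edges. Their justification is a theorem of Fabian, Cui and Koeppl: an equilibrium of the limiting game yields nearly optimal policies for nearly all agents of a large finite game. This paper gives a short, self-contained proof of that theorem. Each agent is coupled to a limiting agent whose label is drawn uniformly from the corresponding cell of $[0,1]$. One linear recursion bounds the probability that the two ever separate, and it implies both mean field convergence and the approximate Nash property. The argument needs no continuity of the digraphon. It also bounds the average gain from deviating by a constant times the sum of the cut norm error and $N^{-1/2}$, which is the optimal order.

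## I. Introduction

Equilibria of games with many agents are hard to compute, and this limits multi-agent reinforcement learning. Mean field games [1], [2] address the problem by replacing the population with its distribution. Graphon mean field games [3], [4] also retain the structure of a dense interaction network. Fabian, Cui and Koeppl [5] extended the discrete-time model to weighted and directed networks through colored digraphons [6]. Their main result, [5, Theorem 2], states that an equilibrium of the limiting game induces an $(\varepsilon,p)$-Markov-Nash equilibrium in all sufficiently large finite games.

The proof in [5] follows Cui and Koeppl [4] and refers to that paper for several steps. It first establishes mean field convergence by an induction with five error terms. A second induction, which tracks sets of exceptional agents, compares a deviating agent $i$ with the limiting agent $i/N$. A last step passes to the objectives. Similar arguments appear for sparse graphs [7] and hypergraphs [8], and an $(\varepsilon,p)$-theorem for state-action interactions was recently given in [9].

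Our proof combines two known ideas. The first is the synchronous coupling of interacting particles with independent ones, as in Sznitman [10]. It has been applied in continuous time to graphon particle systems [11], [12] and games [13]. In [13], agent $i$ is paired with the label $i/N$, under regularity assumptions in the label. The second idea is to draw the label of agent $i$ uniformly from the $i$-th cell of $[0,1]$. We take it from Lacker and Soret [14, Theorem 3.6]; Zhou et al. [15, Theorem 4.9] use it in discrete time with interacting dynamics. Those two results already allow discontinuous graphons. They concern policies evaluated at the random labels and state no rate. Here the policies are assigned deterministically, as in [5], and the random labels occur only in the proof.

The combination is short because the expected neighborhood of the independent agents is *exactly* the step digraphon applied to the limiting mean field. The cut norm therefore applies directly, and the mean field never has to be discretized. The contributions of this paper are: i) a proof of both approximation theorems of [5] from one coupling lemma, with no induction over test functions and no tracking of exceptional sets; ii) a finite-$N$ bound that holds for every measurable digraphon; and iii) an example showing that the order of this bound is optimal. The proof uses no result from the works above.

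## II. Colored Digraphons

Let $\mathcal I=[0,1]$, $V_N=\{1,\dots,N\}$ and $I_j=(\frac{j-1}N,\frac jN]$. A $k$-digraphon is a tuple $\mathbf W=(W^1,\dots,W^k)$ of measurable functions $\mathcal I^2\to[0,1]$ with sum one. A $k$-colored digraph $G_N$ on $V_N$ defines a step digraphon $\mathbf W_N$, where $W_N^h$ equals $\mathbf 1_{\{ij\text{ has color }h\}}$ on $I_i\times I_j$.

The cut norm of a bounded measurable $D\colon\mathcal I^2\to\mathbb R$ is $\|D\|_\square=\sup_{S,S'}|\int_{S\times S'}D|$, with $S,S'\subseteq\mathcal I$ measurable. It is unchanged when the two arguments of $D$ are swapped. For measurable $\varphi\colon\mathcal I\to[0,1]$ we have the standard inequality

$$\int_{\mathcal I}\Big|\int_{\mathcal I}D(\alpha,\beta)\varphi(\beta)\,d\beta\Big|\,d\alpha\le 2\|D\|_\square . \tag{1}$$

To see this, split the outer integral according to the sign of the inner one, and in each part write $\varphi=\int_0^1\mathbf 1_{\{\varphi>s\}}\,ds$.

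**Assumption 1.** $\Delta_N:=\sum_{h=1}^k\|W_N^h-W^h\|_\square\to0$ as $N\to\infty$.

## III. Finite Agent Model

The model is that of [5]. The state space $\mathcal X$ and action space $\mathcal U$ are finite, $\mathcal T=\{0,\dots,T-1\}$, and $\Pi=\mathcal P(\mathcal U)^{\mathcal X\times\mathcal T}$ is the set of policies. Distributions, policies and tuples of measures are finite arrays, and $\|\cdot\|$ denotes the largest absolute value of an entry.

For a configuration $\mathbf x\in\mathcal X^N$, the neighborhood $\mathbb G^i(\mathbf x)$ of agent $i$ consists of the $2k$ measures

$$\mathbb G^i_{h,\mathrm{out}}(\mathbf x)=\frac1N\sum_{j}\mathbf 1_{\{ij\text{ has color }h\}}\delta_{x_j},\qquad \mathbb G^i_{h,\mathrm{in}}(\mathbf x)=\frac1N\sum_{j}\mathbf 1_{\{ji\text{ has color }h\}}\delta_{x_j}. \tag{2}$$

Changing one state moves each entry by at most $1/N$, so

$$\|\mathbb G^i(\mathbf x)-\mathbb G^i(\mathbf y)\|\le\tfrac1N\,|\{j:x_j\ne y_j\}|. \tag{3}$$

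Under a profile $\sigma=(\sigma^1,\dots,\sigma^N)\in\Pi^N$, the configuration $\mathbf X_t=(X_t^1,\dots,X_t^N)$ evolves by

$$X_0^i\sim\mu_0,\qquad U_t^i\sim\sigma_t^i(\cdot\mid X_t^i),\qquad X_{t+1}^i\sim P(\cdot\mid X_t^i,U_t^i,\mathbb G^i(\mathbf X_t)), \tag{4}$$

where the agents draw independently given the past. Agent $i$ has the objective $J_i^N(\sigma)=\mathbb E\sum_{t\in\mathcal T}r(X_t^i,U_t^i,\mathbb G^i(\mathbf X_t))$. Write $(\hat\pi,\sigma^{-i})$ for $\sigma$ with its $i$-th policy replaced by $\hat\pi$. The gain available to agent $i$ is

$$R_i(\sigma)=\sup_{\hat\pi\in\Pi}J_i^N(\hat\pi,\sigma^{-i})-J_i^N(\sigma)\ \ge 0 .$$

**Definition 1.** A profile $\sigma$ is an $(\varepsilon,p)$-Markov-Nash equilibrium ($(\varepsilon,p)$-MNE) if $R_i(\sigma)\le\varepsilon$ for at least $\lfloor(1-p)N\rfloor$ agents.

## IV. Colored Digraphon Mean Field Game

In the limiting game, agents carry labels $\alpha\in\mathcal I$. A policy ensemble $\boldsymbol\pi=(\pi^\alpha)$ and a mean field $\boldsymbol\mu=(\mu_t^\alpha)$ consist of policies $\pi^\alpha\in\Pi$ and distributions $\mu^\alpha_t\in\mathcal P(\mathcal X)$ that are measurable in $\alpha$.

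**Assumption 2.** There are $d<\infty$ points such that $\alpha\mapsto\pi^\alpha$ is $L_\pi$-Lipschitz on every interval that avoids them.

The neighborhood of agent $\alpha$ is the deterministic tuple

$$g_t^\alpha=\Big(\int_{\mathcal I}W^h(\alpha,\beta)\mu_t^\beta\,d\beta,\ \int_{\mathcal I}W^h(\beta,\alpha)\mu_t^\beta\,d\beta\Big)_{h=1,\dots,k}. \tag{5}$$

With a policy $\tau\in\Pi$, this agent follows

$$Y_0\sim\mu_0,\qquad A_t\sim\tau_t(\cdot\mid Y_t),\qquad Y_{t+1}\sim P(\cdot\mid Y_t,A_t,g_t^\alpha) \tag{6}$$

and earns $J_\alpha^{\boldsymbol\mu}(\tau)=\mathbb E\sum_{t\in\mathcal T}r(Y_t,A_t,g_t^\alpha)$. We write $\boldsymbol\mu=\Psi(\boldsymbol\pi)$ if, for all $\alpha$ and $t$, the law of $Y_t$ under $\tau=\pi^\alpha$ is $\mu_t^\alpha$.

**Definition 2.** A pair $(\boldsymbol\pi,\boldsymbol\mu)$ is a colored digraphon mean field equilibrium (CDMFE) if $\boldsymbol\mu=\Psi(\boldsymbol\pi)$ and $\pi^\alpha$ maximizes $J_\alpha^{\boldsymbol\mu}$ for every $\alpha$.

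**Assumption 3.** $P$ and $r$ are Lipschitz in the neighborhood, with constants $L_P$ and $L_r$.

The corresponding assumption in [5] also requires $\mathbf W$ to be Lipschitz, which we do not need. All neighborhoods have entries in $[0,1]$, so $|r|\le M_r$ on them for some constant $M_r$.

## V. Approximation via a Coupling

Fix $N$, an ensemble $\boldsymbol\pi$ with $\boldsymbol\mu=\Psi(\boldsymbol\pi)$, and a profile $\sigma\in\Pi^N$. All estimates are in terms of

$$\eta:=\frac1{\sqrt N}+\Delta_N+\sum_{j}\int_{I_j}\|\sigma^j-\pi^\alpha\|\,d\alpha . \tag{7}$$

The letter $C$ denotes constants that depend only on $k,|\mathcal X|,|\mathcal U|,T,L_P$ and, where rewards occur, on $L_r,M_r$.

The profile used in [5] is $\Gamma_N(\boldsymbol\pi)=(\pi^{1/N},\dots,\pi^{N/N})$. For this profile and under Assumption 2, at most $d$ terms of the sum in (7) exceed $L_\pi/N^2$, and none exceeds $1/N$. Assumptions 1 and 2 thus give

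$$\eta\le N^{-1/2}+\Delta_N+(L_\pi+d)/N\longrightarrow0\qquad\text{for }\sigma=\Gamma_N(\boldsymbol\pi). \tag{8}$$

### A. The coupling

To sample from a distribution $\nu$ on a finite ordered set $S$, cut $[0,1)$ into consecutive intervals of lengths $\nu(s)$ and select the one containing a uniform *seed*. Samples from $\nu$ and $\nu'$ with a common seed differ only if the seed lies between two corresponding cut points. There are fewer than $|S|$ such pairs, each at distance at most $|S|\,\|\nu-\nu'\|$. Hence

$$\mathbb P(\text{the samples differ})\le|S|^2\,\|\nu-\nu'\|. \tag{9}$$

Generate the finite game (4) in this way, with an independent seed for every draw. Independently of the seeds and of each other, choose labels $\xi_j$ uniformly from $I_j$. The *twin* $(Y_t^j,A_t^j)$ of agent $j$ follows (6) with $\alpha=\xi_j$ and $\tau=\pi^{\xi_j}$, and it uses the seeds of agent $j$.

We also allow one *deviation*: some agent $i$ and its twin both switch to a policy $\hat\pi\in\Pi$, while $g$ stays fixed. In either case, twin $j$ is a function of $\xi_j$ and the seeds of agent $j$ alone. The twins, taken with their labels, are therefore independent.

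Let $\tilde g_t^\alpha$ be (5) with $\mathbf W_N$ in place of $\mathbf W$ and the same $\boldsymbol\mu$. The individual error of agent $j$ is

$$\eta_j:=\frac1{\sqrt N}+\sum_{t\in\mathcal T}\mathbb E\|\tilde g_t^{\xi_j}-g_t^{\xi_j}\|+\mathbb E\|\sigma^j-\pi^{\xi_j}\| .$$

It does not depend on the deviation. Averaging over $j$ turns the expectations into integrals over $\mathcal I$. Applying (1) to each entry of $\tilde g_t-g_t$, we obtain

$$\frac1N\sum_j\eta_j\le C\eta. \tag{10}$$

Finally, let $q_t^j$ be the probability that the histories $(X_0^j,U_0^j,\dots,X_t^j)$ and $(Y_0^j,A_0^j,\dots,Y_t^j)$ differ, and set

$$q_t=\frac1N\sum_jq_t^j,\qquad e_t^j=\mathbb E\|\mathbb G^j(\mathbf X_t)-g_t^{\xi_j}\| .$$

**Lemma 1.** *Let $P$ be Lipschitz. With or without a deviation, for all $j\in V_N$ and $t\in\mathcal T$,*

$$q_t\le C\eta\qquad\text{and}\qquad q_T^j+e_t^j\le C(\eta_j+\eta).$$

*Proof.* First suppose that nobody deviates. Since $\boldsymbol\mu=\Psi(\boldsymbol\pi)$, the state $Y_t^l$ of twin $l$ has law $N\int_{I_l}\mu_t^\beta\,d\beta$. Taking expectations in (2) gives

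$$\mathbb E\,\mathbb G^j(\mathbf Y_t)=\tilde g_t^\alpha\qquad\text{for every }\alpha\in I_j .$$

Each of the $2k|\mathcal X|$ entries of $\mathbb G^j(\mathbf Y_t)$ is an average of $N$ independent indicators, so its standard deviation is at most $N^{-1/2}$. A deviation changes only one twin, and so moves $\mathbb G^j(\mathbf Y_t)$ by at most $1/N$. In both cases, therefore,

$$\mathbb E\|\mathbb G^j(\mathbf Y_t)-g_t^{\xi_j}\|\le\frac{2k|\mathcal X|}{\sqrt N}+\frac1N+\mathbb E\|\tilde g_t^{\xi_j}-g_t^{\xi_j}\|\le C\eta_j .$$

Using (3) to replace $\mathbf Y_t$ by $\mathbf X_t$, we get

$$e_t^j\le q_t+C\eta_j. \tag{11}$$

If agent $j$ and its twin agree up to their states at time $t$, they can next separate at the action draw or at the state draw. We apply (9) to each draw, conditionally on all labels and all earlier seeds. The first separation occurs at the action draw with probability at most $|\mathcal U|^2\,\mathbb E\|\sigma^j-\pi^{\xi_j}\|$; for the deviating pair this probability is zero. It occurs at the state draw with probability at most $|\mathcal X|^2L_P\,e_t^j$. By (11),

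$$q_{t+1}^j\le q_t^j+C(q_t+\eta_j),\qquad q_0^j=0. \tag{12}$$

Averaging over $j$ and using (10) gives $q_{t+1}\le(1+C)q_t+C\eta$, so $q_t\le((1+C)^t-1)\eta$. This is the first claim. Substituting it into (11) and (12), and summing (12) over $t$, gives the second. ∎

### B. Mean field convergence

For a measurable $f\colon\mathcal X\times\mathcal I\to\mathbb R$ with $|f|\le M_f$, put

$$\boldsymbol\mu_t^N(f)=\sum_j\int_{I_j}f(X_t^j,\alpha)\,d\alpha,\qquad\boldsymbol\mu_t(f)=\int_{\mathcal I}\sum_xf(x,\alpha)\mu_t^\alpha(x)\,d\alpha .$$

The next result recovers [5, Theorem 1]. The Lipschitz condition on $P$ is implicit there, since $L_P$ enters its proof; see also Section VI.

**Theorem 1.** *Let $P$ be Lipschitz and $\boldsymbol\mu=\Psi(\boldsymbol\pi)$. Under any profile $(\hat\pi,\sigma^{-i})$ and for all $t\in\mathcal T$,*

$$\mathbb E|\boldsymbol\mu_t^N(f)-\boldsymbol\mu_t(f)|\le CM_f\,\eta .$$

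*Under Assumptions 1 and 2 and for $\sigma=\Gamma_N(\boldsymbol\pi)$, this tends to zero uniformly in $i$, $\hat\pi$ and $|f|\le M_f$.*

*Proof.* Let $F(\mathbf x)=\frac1N\sum_jf(x_j,\xi_j)$. The finite game is independent of the labels. Given $\mathbf X_t$, the variable $F(\mathbf X_t)$ is thus an average of independent terms, with mean $\boldsymbol\mu_t^N(f)$. The variable $F(\mathbf Y_t)$ is also an average of independent terms. Its mean is within $2M_f/N$ of $\boldsymbol\mu_t(f)$, because only one twin deviates. All terms are bounded by $M_f$, and $\mathbb E|F(\mathbf X_t)-F(\mathbf Y_t)|\le2M_fq_t$. Hence

$$\mathbb E|\boldsymbol\mu_t^N(f)-\boldsymbol\mu_t(f)|\le2M_f\big(N^{-1/2}+N^{-1}+q_t\big).$$

Now apply Lemma 1 and (8). ∎

### C. The approximate Nash property

The main theorem contains [5, Theorem 2]. It follows directly from Lemma 1, without Theorem 1.

**Theorem 2.** *Let $(\boldsymbol\pi,\boldsymbol\mu)$ be a CDMFE and let Assumption 3 hold. Then every profile $\sigma\in\Pi^N$ satisfies*

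$$\frac1N\sum_iR_i(\sigma)\le C\eta. \tag{13}$$

*If Assumptions 1 and 2 also hold, then for all $\varepsilon,p>0$ there is an $N'$ such that $\Gamma_N(\boldsymbol\pi)$ is an $(\varepsilon,p)$-MNE for every $N>N'$.*

*Proof.* If agent $i$ and its twin never separate, their rewards at time $t$ differ by at most $L_r\|\mathbb G^i(\mathbf X_t)-g_t^{\xi_i}\|$. Otherwise their total rewards differ by at most $2TM_r$. By Lemma 1, with or without a deviation, their expected total rewards differ by at most

$$L_r\sum_{t\in\mathcal T}e_t^i+2TM_r\,q_T^i\le C(\eta_i+\eta)=:\theta_i .$$

We use this bound with the deviation $\hat\pi$, then the optimality of $\pi^{\xi_i}$, and then the bound without a deviation:

$$J_i^N(\hat\pi,\sigma^{-i})\le\mathbb E\,J_{\xi_i}^{\boldsymbol\mu}(\hat\pi)+\theta_i\le\mathbb E\,J_{\xi_i}^{\boldsymbol\mu}(\pi^{\xi_i})+\theta_i\le J_i^N(\sigma)+2\theta_i .$$

Thus $R_i(\sigma)\le2\theta_i$, and (10) yields (13). By Markov's inequality, at most $CN\eta/\varepsilon$ agents have $R_i(\sigma)>\varepsilon$. For $\sigma=\Gamma_N(\boldsymbol\pi)$, (8) shows that this is at most $pN$ for all large $N$. ∎

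By (8), the average gain under $\Gamma_N(\boldsymbol\pi)$ is $O(\Delta_N+N^{-1/2})$. The Appendix shows that a different discretization makes Assumption 2 unnecessary.

## VI. Examples

Two examples show the limits of these results. In both, $k=2$, $W^1\equiv1$, $W^2\equiv0$, $\mathcal X=\mathcal U=\{0,1\}$, $\mu_0$ is uniform, and every $\pi^\alpha$ always plays $0$. In $G_N$, the edge $ij$ has color 2 if $i\le m$ and color 1 otherwise, loops included. Hence $\Delta_N=2m/N$. Let $z$ denote the entry $\mathbb G_{1,\mathrm{out}}(1)$ of a neighborhood. In the limiting game, $z=1/2$ at time $0$.

*a) The rate is optimal.* Take $T=1$, a constant $P$, and $r=u\,|z-1/2|$. All limiting rewards vanish, so $\boldsymbol\pi$ is an equilibrium ensemble. In the finite game, each of the first $m$ agents gains $1/2$ by playing $1$. Every other agent gains $s_N=\mathbb E|B/N-1/2|\le1/2$, where $B$ is binomial with parameters $N$ and $1/2$. By the central limit theorem, $s_N\ge cN^{-1/2}$ for some $c>0$. The average gain is therefore at least $\max\{\Delta_N/4,\ cN^{-1/2}\}$. The case $m=1$ also confirms the observation in [4], [5] that exceptional agents must be allowed.

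*b) Theorem 1 needs a hypothesis on $P$.* Take $T=2$ and $m=0$. Let $P$ send an agent to state 1 if $z=1/2$ and to state 0 otherwise. Assumptions 1 and 2 hold, and $\mu_1^\alpha=\delta_1$ for all $\alpha$. For odd $N$, however, every agent of the finite game is in state 0 at time 1.

## VII. Conclusion

Both approximation theorems for CDMFGs follow from the single recursion (12). Random labels let the cut norm control the neighborhoods directly. Letting an agent and its twin deviate together makes one estimate cover all deviations, so exceptional agents enter only through the final use of Markov's inequality. A natural next question is whether the same coupling shortens the proofs for sparse graphs and hypergraphs [7], [8].

## Appendix

Assumption 2 was used only in (8), to control the values of $\boldsymbol\pi$ at the points $j/N$. Averaging over cells avoids it.

**Corollary 1.** *Let $(\boldsymbol\pi,\boldsymbol\mu)$ be any CDMFE, and let Assumptions 1 and 3 hold. For all $\varepsilon,p>0$, the profile $\sigma^j=N\int_{I_j}\pi^\alpha\,d\alpha$ is an $(\varepsilon,p)$-MNE for all sufficiently large $N$.*

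*Proof.* Each $\sigma^j$ is an average of policies and hence a policy. By the Lebesgue differentiation theorem, $\sigma^{\lceil N\alpha\rceil}\to\pi^\alpha$ for almost every $\alpha$. The sum in (7) then tends to zero by dominated convergence, so $\eta\to0$. Apply (13) and Markov's inequality. ∎
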